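\documentclass[preprint,prb,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{THE SPECKLE INTENSITY DISTRIBUTION AS A LIMIT ON ADAPTIVE FOCUSING
THROUGH A RANDOM WAVEGUIDE}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Focusing through a diffusive waveguide, with adjustable input and output
modes, is studied in the isotropic random matrix model with Gaussian
eigenvectors. For conductance $g\to\infty$ at fixed $k/g$ we prove that $k$
exact, adaptively chosen field measurements cannot give a focus brighter, to
leading order, than the brightest of $e^k$ independent speckles. Phase
conjugation reaches at least $2/3$ of this intensity for every $k/g$, and a
fraction tending to one as $k/g\to0$ or $k/g\to\infty$. In the latter limit
the optimal enhancement is $k^2/4g$.
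\end{abstract}

\maketitle

Interference makes very bright speckles behind a disordered waveguide more
frequent than the Rayleigh law allows. The distribution of the normalized
intensity $T_{ab}$ at large conductance $g$ was found by Nieuwenhuizen and van
Rossum \cite{NR}, and Kogan and Kaveh \cite{KK} derived it from the isotropic
random matrix model. It crosses over from $\exp(-T_{ab})$ to
$\exp(-2\sqrt{gT_{ab}})$ at $T_{ab}\sim g$. The calculation was later extended
to all $g$ for broken time-reversal symmetry \cite{LBB}. At large $g$ the
crossover concerns events of exponentially small probability.

With wavefront shaping a bright spot can be made on demand. Vellekoop and Mosk
showed that measuring $k$ transmission amplitudes gives an enhancement
proportional to $k$ \cite{VM1}, and that the shaped wave also has an increased
total transmission \cite{VM2}. Repeated phase conjugation couples light to the
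open channels \cite{BGM}. What can be done with a given, fully known block of
the transmission matrix is described by the theory of filtered random matrices
\cite{GS,Hsu}.

These results concern particular schemes. In numerical linear algebra there are
lower bounds for arbitrary adaptive schemes \cite{SER,KW}. They give the order
of the number of matrix--vector products, or of rounds of measurements, needed
to find a planted vector. We know of no bound with a sharp constant for
adaptive scalar measurements of a matrix with mesoscopic correlations.

In this paper we show that the distribution of Ref.~\onlinecite{KK} supplies
such a bound. In the model of that paper, for $g\to\infty$ at fixed $k/g$, an
intensity which occurs by chance with probability $p$ cannot be produced with
fewer than $(1-o(1))\ln(1/p)$ measurements. We then construct schemes which
show that the coefficient cannot be improved, either in the Rayleigh region or
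far in the stretched exponential tail.

As in Ref.~\onlinecite{KK}, the number of transverse modes is sent to infinity
first, so that the eigenvectors have Gaussian components. Our model for any
finite block of the normalized transmission matrix is therefore
\begin{equation}
\label{model}
t=\sum_\alpha H_\alpha,\qquad
H_\alpha=\sqrt{\tau_\alpha/g}\;u_\alpha v_\alpha^\dagger .
\end{equation}
The components of $u_\alpha$ and $v_\alpha$ are independent circular complex
Gaussian variables of unit variance. About the transmission eigenvalues
$0<\tau_\alpha\le1$ we assume only the bimodal law: as $g\to\infty$,
\begin{equation}
\label{bimodal}
\frac1g\sum_\alpha\tau_\alpha^j\;\to\;
c_j=\int_0^1\frac{\tau^j\,d\tau}{2\tau\sqrt{1-\tau}},\qquad j=1,2,\dots
\end{equation}
Thus $c_1=1$ and $c_{j+1}/c_j=2j/(2j+1)$. We treat the $\tau_\alpha$ as given.
Random eigenvalues, independent of the eigenvectors and obeying
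Eq.~(\ref{bimodal}) in probability, are covered by conditioning.

For unit vectors $x$ and $y$, the intensity sent from the input mode $x$ into
the output mode $y$ is $T=|y^\dagger tx|^2$. Let
$F(s)=\prod_\alpha(1+s\tau_\alpha)^{-1}$, and let $\E$ denote the ensemble
average. For fixed $x,y$ and $0\le\lambda<1$,
\begin{equation}
\label{F}
\E\exp\left(2\lambda\sqrt g\,\re y^\dagger tx\right)=F(-\lambda^2),\qquad
\frac1g\ln F(-\lambda^2)\to\arcsin^2\lambda .
\end{equation}
This is the function of Refs.~\onlinecite{NR,KK} at negative argument. By the
G\"artner--Ellis theorem the probability that $T>g\eta$ is
$\exp[-gR(\eta)+o(g)]$, where
\begin{equation}
\label{R}
R(\eta)=\sup_{0\le\lambda<1}\left(2\lambda\sqrt\eta-\arcsin^2\lambda\right).
\end{equation}

A {\it measurement} returns the complex number $y^\dagger tx$, without error,
for a chosen pair of modes. A {\it scheme} makes $k$ measurements on one
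sample. Each pair may be any measurable function of the earlier readings, of
the $\tau_\alpha$ and of independent random numbers. The readings together
form the {\it record}. From the record the scheme finally chooses $r$
orthonormal inputs $x_j$ and $r$ orthonormal outputs $y_j$. These define $r$
foci, with intensities $T_j=|y_j^\dagger tx_j|^2$. Our main result is the
following.

{\it Assume Eqs.~(\ref{model}) and (\ref{bimodal}). Let $g\to\infty$ with $r$
fixed and $k/g\to\kappa\in(0,\infty)$. Then for every sequence of schemes and
every $\delta>0$,}
\begin{equation}
\label{main}
{\rm Prob}\Big[\sum_{j=1}^rR(T_j/g)>\kappa+\delta\Big]\to0 .
\end{equation}

The proof removes one eigenchannel at a time, as in the cavity method
\cite{MPV}. The contribution of a channel to the foci is bounded by a quantity
linear in $H_\alpha$, Eq.~(\ref{channel}). These quantities add up to $k$ by a
sum rule, Eq.~(\ref{sumrule}).

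We first bring the scheme to a standard form. We fix its random numbers and
let it also measure the $r$ final amplitudes, which does not change $\kappa$.
We rotate the input and output bases as the experiment proceeds, so that the
$i$th pair of modes lies in the spans of the first $i$ basis vectors. The
$i$th rotation fixes the first $i-1$ basis vectors and depends only on the
corresponding corner of $t$. By unitary invariance it does not change the law
of $t$. Hence $t$ may be taken to be a $k\times k$ matrix.

Write $(A,B)=\tr A^\dagger B$, $\|A\|^2=(A,A)$ and
$\|A\|_4^4=\tr(A^\dagger A)^2$. A reading is $(yx^\dagger,t)$. We
orthogonalize the matrices $yx^\dagger$ in turn, replacing a redundant one by
any new direction. The readings become $z_i=(E_i,t)$, where $E_1,\dots,E_k$
are orthonormal and $E_i$ depends on $z_1,\dots,z_{i-1}$. Let ${\cal P}$ be the
projection onto their span.

Fix $\lambda_1,\dots,\lambda_r\in[0,1)$ and put
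$A=\sum_j\lambda_je^{i\phi_j}y_jx_j^\dagger$, where $\phi_j$ is the phase of
$y_j^\dagger tx_j$. Then $A$ is a function of the record, ${\cal P}A=A$, and
$(A,t)=\sum_j\lambda_j\sqrt{T_j}$. It is enough to prove that, for each
$\delta>0$,
\begin{equation}
\label{U}
{\rm Prob}\,[U>\delta g]\to0,\qquad
U=2\sqrt g\,\re(A,t)-\sum_j\ln F(-\lambda_j^2)-k .
\end{equation}
Indeed, the choice $\lambda_j=1/2$ then confines the $T_j/g$ to a bounded set.
On that set finitely many $\lambda$ approximate the supremum in Eq.~(\ref{R})
uniformly, and Eq.~(\ref{main}) follows.

We need two facts about a partial sum $t_S=\sum_{\alpha\in S}H_\alpha$. Given
the $v_\alpha$, its rows are independent Gaussian vectors with covariance
$\Sigma_S=g^{-1}\sum_{\alpha\in S}\tau_\alpha v_\alpha v_\alpha^\dagger$. The
first fact is that, with an absolute constant $C$,
\begin{equation}
\label{crude}
\E\|{\cal P}t_S\|^2\le k\,\E\|\Sigma_S\|_{\rm op}
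\le\frac{Ck}{g}\Big(\sum_{\alpha\in S}\tau_\alpha
+k\max_{\alpha\in S}\tau_\alpha\Big).
\end{equation}
To see this, condition on the $v_\alpha$ and on the channels outside $S$. Put
$w_i=(E_i,t_S)$, and let ${\cal C}$ be the covariance which $w$ would have if
the $E_i$ were fixed in advance. The quadratic form $w^\dagger{\cal C}^{-1}w$,
taken on the range of ${\cal C}$, is the sum of the squared, standardized
errors made in predicting each $w_i$ from the preceding ones. Its mean is
therefore at most $k$, also for adaptive $E_i$. Since
${\cal C}\le\|\Sigma_S\|_{\rm op}$, the first inequality follows. The second
is the standard bound for the norm of a Gaussian matrix \cite{DS}.

The second fact concerns a set $S$ containing $4k$ channels with
$\tau_\alpha\ge\tau_1$, where $\tau_1>0$ is fixed. The smallest eigenvalue of a
$k\times k$ Wishart matrix with $4k$ degrees of freedom is $(1+o(1))k$
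\cite{BS}. Hence $\Sigma_S\ge\kappa\tau_1/2$ on an event of probability
tending to one, determined by these $v_\alpha$. Conditionally on this event,
$t_S$ is the sum of a matrix of independent Gaussian entries of variance
$\kappa\tau_1/2$ and an independent remainder.

The eigenvalue density in Eq.~(\ref{bimodal}) is not integrable at zero, so
such sets exist for every $\kappa$, and below every fixed threshold. We use
this twice. The $4k$ largest channels contain a Gaussian part of some variance
$\epsilon_0>0$, which depends only on $\kappa$. Next fix $\tau_0>0$ below
these eigenvalues. Call a channel {\it open} if $\tau_\alpha\ge\tau_0$ and
{\it closed} otherwise. There are $O(g)$ open channels. The sum $t_c$ of the
closed channels contains a Gaussian part of some variance $\epsilon>0$. From
now on we condition on the event which provides the latter part. This changes
probabilities by $o(1)$, and the bound (\ref{crude}) by a factor $1+o(1)$.
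Constants $C,c$ may depend on $\kappa$, $r$, $\lambda_j$ and $\tau_0$.
Constants $C_0$ do not depend on $\tau_0$.

Let $t^\circ$ be $t$ minus the Gaussian part of $t_c$. Because the $E_i$ are
orthonormal,
\begin{equation}
\label{noisy}
z_i=(E_i,t^\circ)+n_i ,
\end{equation}
where each $n_i$ is complex Gaussian of variance $\epsilon$ and independent of
$t^\circ,n_1,\dots,n_{i-1}$. The closed channels thus act as a detector noise.

We now enlarge the record slightly, a device borrowed from
Refs.~\onlinecite{Mon,Eld}. We append $k$ readings of the form (\ref{noisy}),
with $E_{k+i}=\sqrt\sigma E_i$ and new independent $n_{k+i}$. Let
$\Gamma_\sigma$ be the real covariance matrix of ${\cal P}t^\circ$ given all
$2k$ readings. Then $\E\tr\Gamma_0\le\epsilon k$. The derivative of the mean
square error in a Gaussian channel is \cite{PP}
\[
\frac{d}{d\sigma}\,\E\tr\Gamma_\sigma
=-\frac2\epsilon\,\E\tr\Gamma_\sigma^2 .
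\]
So we can fix $\sigma\le k^{-1/2}$ such that
\begin{equation}
\label{pin}
\E\tr\Gamma_\sigma^2\le\epsilon^2k^{3/2}.
\end{equation}
From here on $z$ is the enlarged record. For every matrix $B$ we have
$\sum_{i\le2k}|(E_i,B)|^2\le2\|B\|^2$. Define
\begin{equation}
\label{Y}
Y=\sum_{i\le2k}n_iE_i=\sum_{i\le2k}z_iE_i-(1+\sigma){\cal P}t^\circ,
\qquad \bar Y=\E[Y|z].
\end{equation}

The sum rule announced above is the first of the relations
\begin{equation}
\label{sumrule}
\E\left|(\bar Y,t)/\epsilon-k\right|=O(\sqrt g),\qquad
\E\|\bar Y/\epsilon\|^2\le k/\epsilon_0+o(g).
\end{equation}
To prove it, write $(Y,t)=\sum_{i\le k}(n_i+\sqrt\sigma n_{k+i})^*z_i$ and
insert Eq.~(\ref{noisy}). The terms $|n_i|^2$ add up to
$\epsilon k+O(\sqrt g)$ in mean square. The other terms form martingales,
whose variance is $O(g)$ by Eq.~(\ref{crude}). Since ${\cal P}t$ is a function
of $z$, we have $(\bar Y,t)=\E[(Y,t)|z]$, and the first relation follows.

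For the second relation, split off the Gaussian part of the $4k$ largest
channels and call its components along the $E_i$ by $n_i'$. Conditioning on the
rest of $t^\circ$ in addition to $z$ can only increase $\E\|\bar Y\|^2$. The
triples $(n_i,n_i',n_{k+i})$ are then independent, and of each triple we know
just $n_i+n_i'$ and $n_{k+i}+\sqrt\sigma n_i'$. Because $\sigma\to0$, the
conditional mean of $n_i+\sqrt\sigma n_{k+i}$ has variance
$\epsilon^2/(\epsilon+\epsilon_0)+o(1)$. The event on which the splitting fails
contributes $o(g)$, since $\E\|Y\|^4=O(g^2)$. This proves
Eq.~(\ref{sumrule}).

We turn to the fluctuation $D=(Y-\bar Y)/\sqrt g$. Let ${\cal S}$ be the class
of mixtures of centered real Gaussian laws; it is closed under weak
convergence. We measure the distance between laws with characteristic functions
$\varphi$ and $\varphi'$ by $\int|\varphi-\varphi'|e^{-\omega^2}d\omega$,
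which metrizes weak convergence. Let $u,v$ be standard Gaussian vectors
independent of everything else. We claim that
\begin{equation}
\label{mixture}
{\rm dist}\left(\text{law of }2\re u^\dagger Dv\text{ given }z,u,v;\
{\cal S}\right)\to0
\end{equation}
in probability. The argument uses two replicas, as in the work of Diaconis and
Freedman on random projections \cite{DF}. The modes which the scheme uses many
times must first be set aside.

Fix an integer $m$ and cut $1,\dots,2k$ into $m$ consecutive blocks of length
at most $3k/m$. For block $b$ put $M_b=\sum_{i\in b}E_iE_i^\dagger$. Its trace
is at most $3k/m$, so at most $m$ of its eigenvalues exceed $3k/m^2$. Let
$\Pi_b$ project onto the orthogonal complement of the corresponding
eigenvectors of $M_1,\dots,M_{b-1}$. These projections decrease with $b$. For
a unit vector $y$, writing $\Pi_by=\Pi_{b+1}y+(\Pi_b-\Pi_{b+1})y$ gives
\begin{equation}
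\label{light}
\sum_by^\dagger\Pi_bM_b\Pi_by\le
\sum_b\left(\frac{6k}{m^2}+\frac{6k}m\,|(\Pi_b-\Pi_{b+1})y|^2\right)
\le\frac{12k}m .
\end{equation}
Define $\Pi_b'$ in the same way from the $E_i^\dagger E_i$, and put
$\tilde E_i=\Pi_bE_i\Pi_b'$ for $i\in b$. By Eq.~(\ref{light}), both
$\sum\tilde E_i\tilde E_i^\dagger$ and $\sum\tilde E_i^\dagger\tilde E_i$ are
at most $12k/m$.

The sums $\tilde Y_i=\sum_{j\le i}n_j\tilde E_j$ form a martingale, and
expanding the trace gives
\[
\E\|\tilde Y_i\|_4^4-\E\|\tilde Y_{i-1}\|_4^4
=2\epsilon\,\E\|\tilde E_i^\dagger\tilde Y_{i-1}\|^2
+2\epsilon\,\E\|\tilde Y_{i-1}\tilde E_i^\dagger\|^2
+2\epsilon^2\,\E\|\tilde E_i\|_4^4 .
\]
By Jensen's inequality the right side does not decrease if $\tilde Y_{i-1}$ is
replaced by $\tilde Y_{2k}$. Summing over $i$ and using
$\E\|\tilde Y_{2k}\|^2\le2\epsilon k$, we get
$\E\|\tilde Y_{2k}\|_4^4\le Ck^2/m$. The final projections $\Pi=\Pi_{m+1}$ and
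$\Pi'=\Pi'_{m+1}$ are functions of $z$ with kernels of dimension at most
$m^2$, and $\Pi Y\Pi'=\Pi\tilde Y_{2k}\Pi'$. Applying Jensen's inequality to
$\bar Y$ as well, we obtain
\begin{equation}
\label{four}
\E\|\Pi D\Pi'\|_4^4\le C/m,\qquad \E\|D\|^2\le C .
\end{equation}

Put $u_0=(1-\Pi)u$ and $v_0=(1-\Pi')v$. For a matrix $B$ put $B_1=\Pi B\Pi'$
and
\[
Q(B)=|\Pi'B^\dagger u_0|^2+|\Pi Bv_0|^2+\|B_1\|^2 .
\]
If $\E'$ is the average over $\Pi u$ and $\Pi'v$ only, then
\begin{equation}
\label{chf}
\left|\E'e^{2i\re u^\dagger Bv}-e^{-Q(B)}\right|
\le2|u_0^\dagger Bv_0|+2\|B_1\|_4\,|\Pi Bv_0|+\|B_1\|_4^2 .
\end{equation}
The first term is the cost of dropping $u_0^\dagger Bv_0$ from the exponent.
The average over $\Pi u$ then gives a factor $\exp(-|\Pi Bv_0+B_1v|^2)$.
Replacing its exponent by the mean value costs at most the standard deviation,
which is bounded by the other two terms. The remaining average over $\Pi'v$ is
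Gaussian.

Let $D'$ be a second copy of $D$, independent of it given $z$. By
Eqs.~(\ref{pin}) and (\ref{Y}), the conditional covariance $\Gamma$ of $D$
satisfies $\E\tr\Gamma^2=O(g^{-1/2})$. At fixed $m$ this has two consequences.
First, $\E|u_0^\dagger Dv_0|^2\le2m^4\,\E\|\Gamma\|_{\rm op}\to0$. Second,
\[
Q(D-D')-Q(D)-Q(D')\to0
\]
in probability. Indeed, this difference is $-2\re(D,{\cal K}D')$ for an
operator ${\cal K}$ which depends only on $z,u_0,v_0$ and has norm at most
$1+|u_0|^2+|v_0|^2$. Its conditional mean square is at most
$4\|{\cal K}\|_{\rm op}^2\tr\Gamma^2$.

We now expand the square below and use Eq.~(\ref{chf}) with $B=\omega D$ and
with $B=\omega(D-D')$. Together with Eq.~(\ref{four}) this gives, uniformly
for $\omega$ in a bounded set,
\[
\limsup_{g\to\infty}\,
\E\left|\E\big[e^{2i\omega\re u^\dagger Dv}-e^{-\omega^2Q(D)}
\,\big|\,z,u,v\big]\right|^2\le Cm^{-1/4}.
\]
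The conditional average of $e^{-\omega^2Q(D)}$ is the characteristic function
of a law in ${\cal S}$. As $m$ is arbitrary, Eq.~(\ref{mixture}) follows. It
remains true, uniformly, when $D$ is multiplied by a bounded constant.

Next we single out one open channel $H=\sqrt{\tau/g}\,uv^\dagger$; from here on
$u,v$ are its eigenvectors. All estimates will be uniform in the choice of the
channel. Let $P_a$ be the law of $(u,v,t^\circ-H,z)$ when $H$ is replaced by
$aH$ in the readings (\ref{noisy}), and let $\E_a$ be the corresponding
average. The true law is $P_1$. Under $P_0$ the vectors $u,v$ are independent
of the other variables. Put
\[
h_i=(E_i,H),\qquad J=\sum_{i\le2k}|h_i|^2,\qquad
\hat Y=\sum_{i\le2k}\left[z_i-(E_i,t^\circ-H)\right]E_i .
\]
Multiplying the Gaussian densities of the successive readings, we find
\begin{equation}
\label{Lambda}
\Lambda_a=\frac{dP_a}{dP_0}=\exp\frac{2a\re(\hat Y,H)-a^2J}{\epsilon}.
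\end{equation}
Since $\Lambda_a^2=\Lambda_{2a}\exp(2a^2J/\epsilon)$, the Schwarz inequality
gives for any event ${\cal B}$
\begin{equation}
\label{change}
P_a({\cal B},\,J\le K)\le e^{a^2K/\epsilon}P_0({\cal B})^{1/2}.
\end{equation}
The same holds with the record and the sum $J$ cut off at a stopping time.

We must exclude that the scheme amplifies this one channel without bound. For
$0\le a\le2$ we show that
\begin{equation}
\label{tail}
P_a(J>K)\le Ce^{-c\min(K,g)}.
\end{equation}
The argument proceeds in stages, in the spirit of Ref.~\onlinecite{SER}. Divide
the readings into a bounded number of stages of length at most $\gamma g$,
where $\gamma$ is a small constant. For one stage put
$f(u,v)=(\sum_i|u^\dagger E_iv|^2)^{1/2}$. Under $P_0$ the $E_i$ can be
regarded as fixed.

As a function of $u$, $f$ has mean at most $f_1(v)=(\sum_i|E_iv|^2)^{1/2}$ and
Lipschitz constant $f_2(v)=\max_{|u|=1}f(u,v)$. Both $f_1$ and $f_2$ have mean
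at most $\sqrt{\gamma g}$, and their Lipschitz constants are at most
$\sqrt{\gamma g}$ and $\sqrt2$ respectively. Gaussian concentration \cite{DS},
applied to $f_1$, $f_2$ and $f$, shows that the contribution $\tau f^2/g$ of
the stage to $J$ is at most $C(\gamma L+L^2/g)$, except with $P_0$-probability
$3e^{-L}$. Here $L\ge1$ is arbitrary.

Consider the event that the partial sum of $J$ is at most $K$ before the stage
and exceeds $2K$ after it. Take $L=(16/\epsilon+2)K$. If $\gamma$ is small
enough and $1\le K\le cg$, this event has $P_0$-probability at most $3e^{-L}$.
Since $h_i$ is determined before $z_i$ is read, we can stop just before the
partial sum exceeds $2K$. Equation (\ref{change}) then bounds the
$P_a$-probability of the event by $e^{8K/\epsilon}(3e^{-L})^{1/2}\le2e^{-K}$.
Doubling $K$ from one stage to the next proves Eq.~(\ref{tail}).

Equations (\ref{change}) and (\ref{tail}) have three consequences for
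$0\le a\le2$.

(i) An event whose $P_0$-probability tends to zero also has $P_a$-probability
tending to zero. Moreover $P_0(\Lambda_a>M)\le1/M$, so that
$\E_0\min(\Lambda_a,M)\to1$ when $g\to\infty$ and then $M\to\infty$.

(ii) If $B$ is a function of $z$ with $\|B\|\le1$, every moment of
$u^\dagger Bv$ is bounded under $P_1$. Indeed, under $P_0$ this variable has an
exponential tail. Taking $K$ to be a small multiple of $L$ gives
$P_1(|u^\dagger Bv|>L)\le Ce^{-c\min(L,g)}$. For $L>g$ we use in addition
$|u^\dagger Bv|\le|u||v|$.

(iii) The laws of $(t^\circ-H,z)$ under $P_a$ and $P_0$ differ by $o(1)$ in
total variation. To prove this, let primes refer to an independent copy of
$u,v$. Then
\[
\Lambda_a\Lambda_a'=\Lambda_a^{(2)}
\exp\Big(\frac{2a^2}\epsilon\re\sum_ih_i^*h_i'\Big),
\]
where $\Lambda_a^{(2)}$ is the likelihood ratio (\ref{Lambda}) for $H+H'$ and
has mean one. Also $\E_0|\sum_ih_i^*h_i'|^2\le4k/g^2\to0$. Hence the average of
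$\min(\Lambda_a,M)$ over $u,v$ has second moment at most $1+o(1)$. By (i) its
mean is arbitrarily close to one for large $M$. So the average of $\Lambda_a$
over $u,v$ tends to one in $L^1(P_0)$, which is the assertion.

We can now estimate what the record says about the channel. Let
$\langle\dots\rangle$ be the $P_0$-average given $z,u,v$, and put
\[
X=\re(\bar Y,H)/\epsilon,\qquad Z=2\re(\hat Y-\bar Y,H)/\epsilon .
\]
Here $\bar Y$ is always the function of $z$ defined by Eq.~(\ref{Y}) under the
true law. The likelihood ratio of the variables $(u,v,z)$ alone is
\begin{equation}
\label{L}
L_a=\langle\Lambda_a\rangle=e^{2aX-a^2J/\epsilon}\langle e^{aZ}\rangle .
\end{equation}
For $1<a\le2$, eliminating $J$ between $L_1$ and $L_a$ gives the identity
\begin{equation}
\label{identity}
\ln L_1=\frac{2a}{a+1}X+\frac{\ln(L_a/L_1)+\Delta}{a^2-1},\qquad
\Delta=a^2\ln\langle e^Z\rangle-\ln\langle e^{aZ}\rangle .
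\end{equation}

We show that the positive part of $\Delta$ tends to zero in probability. Let
$\mu$ be the law of $Z$ under $\langle\dots\rangle$. By (iii), the law of $z$
and, on average, the law of $\hat Y$ given $z$ are the same under $P_0$ and
$P_1$ up to $o(1)$ in total variation. Under $P_1$ we have
$\|\hat Y-Y\|^2\le2J$, so that $\hat Y-Y$ is negligible on the scale $\sqrt g$.
Therefore Eq.~(\ref{mixture}) gives ${\rm dist}(\mu;{\cal S})\to0$ in
$P_0$-probability.

Under $P_0$ the variables $L_{\pm3}$ have mean one and $J$ has bounded mean.
The variable $X$ is bounded in probability, by (iii) and Eq.~(\ref{sumrule}).
By Eq.~(\ref{L}), $\langle e^{3|Z|}\rangle$ is then bounded in probability. The
laws with $\langle e^{3|Z|}\rangle\le K$ form a compact set on which $\Delta$
is continuous. For a law in ${\cal S}$ we have
$\langle e^{aZ}\rangle=\E e^{a^2V}$ with some random $V\ge0$, so that
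$\Delta\le0$ by Jensen's inequality. It follows that $\max(\Delta,0)\to0$ in
probability under $P_0$, and by (i) also under $P_1$.

The contribution of our channel to $U+k$ is
\[
W=2\sqrt g\,\re(A,H)+\sum_j\ln(1-\lambda_j^2\tau).
\]
At fixed $A$ the Gaussian average of $e^W$ over $u,v$ equals one. Let
${\cal B}$ be any event determined by $z$, and let ${\cal B}'$ be the part of
it on which $\Delta\le\delta'$, with $\delta'>0$. We write
$W=\ln(e^W/L_1)+\ln L_1$, insert Eq.~(\ref{identity}), and apply
$\ln x\le x-1$ to the two ratios. The result is
\[
\E_1\Big[W-\frac{2a}{a+1}X;\,{\cal B}'\Big]
\le P_0({\cal B})-P_1({\cal B}')
+\frac{P_a({\cal B})-P_1({\cal B}')+\delta'}{a^2-1}.
\]
Both differences of probabilities are $o(1)$, by (iii) and the estimate of
$\Delta$. By (ii) and $\E\|Y\|^4=O(g^2)$, the variables $W$ and $X$ have
bounded second moments. So ${\cal B}'$ can be replaced by ${\cal B}$ on the left
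at a cost $o(1)$. Letting $g\to\infty$, then $\delta'\to0$, then $a\to1$, we
arrive at
\begin{equation}
\label{channel}
\E[W;{\cal B}]\le\E\left[\re(\bar Y,H)/\epsilon\,;{\cal B}\right]+o(1),
\end{equation}
uniformly over the open channels and the events ${\cal B}$.

It remains to sum Eq.~(\ref{channel}) over the $O(g)$ open channels, whose
matrices $H$ add up to $t-t_c$. The logarithms belonging to the closed channels
are negative and may be added on the left. The sum rule (\ref{sumrule}) gives
\[
\E[U;{\cal B}]\le
\E\left[\big(2\sqrt{gr}+\|\bar Y/\epsilon\|\big)\|{\cal P}t_c\|\right]+o(g)
\le C_0\sqrt{\tau_0}\,g+o(g).
\]
In the last step we used the second part of Eq.~(\ref{sumrule}), together with
$\E\|{\cal P}t_c\|^2\le C_0\tau_0g$, which follows from Eqs.~(\ref{bimodal})
and (\ref{crude}). Taking ${\cal B}=\{U>\delta g\}$, we find
$\limsup{\rm Prob}[U>\delta g]\le C_0\sqrt{\tau_0}/\delta$. Since $\tau_0$ is
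arbitrarily small, Eq.~(\ref{U}) is proved, and with it Eq.~(\ref{main}).

For a single focus the result reads $T\le g[\eta_*(\kappa)+o(1)]$ in
probability, where $R(\eta_*)=\kappa$. This is also the intensity of the
brightest of $e^k$ independent speckles. Putting $\lambda=\sin\theta$ in
Eq.~(\ref{R}), we obtain the bound in parametric form:
\begin{equation}
\label{param}
\eta_*=\frac{\theta^2}{\cos^2\theta},\qquad
\kappa=2\theta\tan\theta-\theta^2,\qquad 0<\theta<\frac\pi2 .
\end{equation}
Its limiting forms are
\begin{equation}
\label{limits}
\eta_*=\kappa+\frac{\kappa^2}3+\dots\quad(\kappa\to0),\qquad
\eta_*=\frac{\kappa^2}4+\frac{\pi^2\kappa}8+\dots\quad(\kappa\to\infty).
\end{equation}

We now construct schemes which approach this bound. Their basic step is the
phase conjugation of Refs.~\onlinecite{VM1,VM2}. We iterate it as in
Ref.~\onlinecite{BGM}, but on unused modes each time, as is done for matrix
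norms in Ref.~\onlinecite{Bra}. For an input $x$ define
\[
\rho_j(x)=\frac1g\sum_\alpha\tau_\alpha^j|v_\alpha^\dagger x|^2,
\]
and define $\rho_j(y)$ for an output in the same way with the $u_\alpha$. Thus
$\rho_1$ is the normalized total transmission. For a mode fixed in advance
$\rho_j\to c_j$. All limits below are in probability.

Send in $x$, measure the field in $\ell\simeq\beta g$ output modes not used
before, and let $y$ be the normalized vector of the readings. Let $e$ be the
unit vector with components proportional to
$\sqrt{\tau_\alpha}\,v_\alpha^\dagger x$. The readings are
$\sqrt{\rho_1(x)}\,\zeta$, where $\zeta$ is the restriction of
$\sum_\alpha e_\alpha u_\alpha$ to the new modes. Given the past, $\zeta$ is a
standard Gaussian vector, and
\[
y^\dagger u_\alpha=|\zeta|\,e_\alpha^*+\xi_\alpha .
\]
Here $\xi$ is an independent standard Gaussian sequence with its component
along $e^*$ removed. The law of large numbers gives
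\begin{equation}
\label{step}
\rho_j(y)=c_j+\beta\,\frac{\rho_{j+1}(x)}{\rho_1(x)}+o(1),\qquad
\frac{|y^\dagger tx|^2}g=\beta\rho_1(x)+o(1).
\end{equation}
The same holds with inputs and outputs interchanged.

To make a focus, perform this step and then measure the amplitude in $y$ from
$\ell$ unused inputs. Given the past, these amplitudes are independent
Gaussian variables of variance $\rho_1(y)$. Superpose the new inputs and $x$
with weights proportional to the conjugate amplitudes. The intensities then
add, so that
\begin{equation}
\label{focus}
\frac Tg=\beta\rho_1(x)+\beta+\beta^2\,\frac{\rho_2(x)}{\rho_1(x)}+o(1).
\end{equation}

With $x$ fixed in advance and $\beta=\kappa/2$ this gives
$T/g\to\kappa+\kappa^2/6$. The ratio to $\eta_*$ tends to one as $\kappa\to0$,
and it is at least $2/3$ for every $\kappa$. Indeed, Eq.~(\ref{param}) and the
inequality $\theta\cot\theta\le1-\theta^2/3$ give
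\[
\frac32\Big(\kappa+\frac{\kappa^2}6\Big)-\eta_*
=\theta(3-\theta^2)\tan\theta-\frac{5\theta^2}2+\frac{\theta^4}4>0 .
\]

For large $\kappa$ we first prepare $x$ by $p$ alternating steps (\ref{step})
of size $\beta_0$, starting on the side for which the last step yields an
input. By induction on $p$, the limit of $\rho_j/\rho_1$ tends to
$c_{j+p}/c_{1+p}$ as $\beta_0\to\infty$. In particular $\rho_2/\rho_1$ tends to
$(2p+2)/(2p+3)$. For any $\delta>0$ we can thus reach
$\rho_2/\rho_1\ge1-\delta$ at a cost $\kappa_0=p\beta_0$ which depends only on
$\delta$. Spending the remaining measurements as in Eq.~(\ref{focus}), we get
for $\kappa>\kappa_0$
\begin{equation}
\label{best}
\frac Tg\ge(1-\delta)\frac{(\kappa-\kappa_0)^2}4-o(1).
\end{equation}
By Eq.~(\ref{limits}), the optimal enhancement is therefore asymptotic to
$k^2/4g$ when first $g$ and then $k/g$ tends to infinity. Equivalently, an
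intensity $T\gg g$ costs $2\sqrt{gT}$ measurements, which is the exponent of
the stretched exponential tail. Several foci are made by running the scheme on
disjoint sets of modes.

The exponential tail $\exp(-gT_a)$ of the total transmission has a counterpart
which is much simpler to prove. Given the $u_\alpha$, the readings are linear
in the $v_\alpha$. Conditioning on the record shifts the $v_\alpha$ by a mean
whose total squared norm is on average at most $k$, and does not increase their
covariance. Hence $\E\rho_1(x)\le(\sum_\alpha\tau_\alpha+k)/g$ for every
scheme. A prepared output followed by one long step (\ref{step}) gives
$\rho_1\ge1+(1-\delta)(\kappa-\kappa_0)-o(1)$. So a large total transmission
$T_a$ costs $gT_a$ measurements, in the same order of limits.

For comparison with experiment, take $k=10g$. Conjugation onto a fixed output
mode gives an enhancement $10g$. The two-step scheme gives $26.7g$, and by
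Eq.~(\ref{param}) no scheme exceeds $36.7g$ at large $g$.

In conclusion, the function which describes rare bright speckles also limits
what feedback can achieve in a typical sample. The quadratic law arises because
shaping one side of the waveguide raises the signal from every mode on the
other side. Its coefficient $1/4$ expresses that the two sides must share the
$k$ readings, however these are combined. We have not determined the optimum at
intermediate $k/g$, where the bound and the schemes differ by a factor of at
most $3/2$. The proof also does not cover a number of measurements comparable
with the number of transverse modes, where the eigenvectors cease to be
Gaussian, or geometries in which the isotropic model fails.

\end{document}
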